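# Hiding behind Fair Signs: The Recovery Time of Linear Systems under Disturbances of Arbitrary Magnitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lavaei showed that a linear system can be recovered exactly from one trajectory, at any attack probability $p<1$, if each attack is as likely to be positive as negative. Their recovery time is nearly linear in the dimension $d$, but it depends on the distribution of the attack magnitudes. We ask what the signs achieve on their own. The signs are independent fair coins, and an adversary who sees them picks arbitrary positive magnitudes. We show that every system, stable or not, can still be recovered exactly, and we determine the optimal recovery time of each system up to a polynomial factor. This time is never polynomial in $d$. Up to polynomial factors, it is $2^d$ for almost every system, $(1-p/2)^{-d}$ for the easiest system with distinct eigenvalues, and $\exp\sqrt{2d\log 2\,\log\frac1{1-p}}$ for the easiest system of all. In contrast, polynomially many steps suffice to recover any system on half of its state space, and the fraction one half is optimal.

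## I. Introduction

A basic task in control is to determine the matrix $A^*\in\mathbb R^{d\times d}$ of a system $x_{t+1}=A^*x_t+w_t$ from one trajectory. Under i.i.d. zero-mean noise, least squares approaches $A^*$ at the rate $T^{-1/2}$ [2]. When $w_t$ is an occasional attack, non-smooth estimators can return $A^*$ exactly after finitely many steps [3]–[5].

Kim and Lavaei [1] extended exact recovery to attacks with nonzero mean. In their *sign-restricted* model, an attack occurs with probability $p<1$, each of its coordinates has a fair sign, and the adversary rescales the coordinates. Their $l_1$-norm estimator succeeds after
$$\tilde O\left(\frac{d\,\tau^{10}}{p(1-p)^2(1-\|A^*\|_2)^2}\right)$$
steps. Here $\tau$ is the ratio of the sub-Gaussian norm of the attacks to their smallest standard deviation in any direction. The magnitudes thus enter through $\tau$, and later analyses also assume a level of excitation [6], [7].

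One might expect this dependence to be removable. With i.i.d. regressors, exact recovery is possible without any control on magnitudes [8]. Moreover, attacks with independent fair signs visit all $2^d$ orthants, so they cannot stay in a hyperplane. This leads to our question: *how long does exact recovery take when the signs are fair and nothing is assumed about the magnitudes?* For fixed $p\in(0,1)$, the answer has three parts.

1. The optimal recovery time is $1/\eta(A^*)$ up to a factor $\tilde O(d^2)$, where $\eta$ is an explicit combinatorial quantity. One estimator attains it for all matrices, without stability, moment or excitation assumptions (Theorem 1).
2. The quantity $1/\eta$ is at most $2^{d-1}$, and is within a factor $d$ of this value for almost every matrix. Its minimum over all matrices is $\exp\big(\sqrt{2d\log2\log\frac1{1-p}}-O(\log d)\big)$ (Theorem 2).
3. An estimate that agrees with $A^*$ on a subspace of dimension $\lceil d/2\rceil$ is always available after $\tilde O(d^2)$ steps. For almost every matrix, dimension $(\frac12+\epsilon)d$ takes exponentially long (Theorem 3).

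The closest lower bounds are those of Tsiamis and Pappas [9]. They construct particular underactuated systems that need exponentially many samples, and show that non-explosive systems driven by isotropic noise are easy. Here each attack hits every coordinate with a fresh random sign, yet the lower bound holds at *every* matrix and is matched there. Instance-specific lower bounds under Gaussian noise appear in [10].

Section II collects two geometric tools, and Section III sets up the model. Section IV proves the three theorems. Section V gives two examples, and Section VI concludes.

**Notation.** We write $q=1-p$, $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are natural. The $i$th entry of a vector $x$ is $x^i$. The product $\circ$, the function $\operatorname{sgn}$ and vector inequalities act entrywise, with $\operatorname{sgn}0=0$. For $R\subseteq[d]$, $\mathbb R^R$ is the space of vectors supported in $R$. We put $\Phi_k=\mathbb P(\mathrm{Bin}(d,\frac12)\ge k)$. The symbol $\tilde O$ hides logarithmic factors, and "almost every" refers to Lebesgue measure.

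## II. Preliminaries

The adversary will try to make its attack orthogonal to a subspace. The signs sometimes prevent this.

**Definition 1 (Blocking).** A subspace $C\subseteq\mathbb R^d$ *blocks* $s\in\{\pm1\}^d$ if no $w\in C^\perp$ has $\operatorname{sgn}w=s$. Let $\pi(C)$ be the fraction of sign vectors that $C$ blocks.

Stiemke's theorem of the alternative [11] states that
$$C\text{ blocks }s\iff s\circ c\ge0\text{ for some nonzero }c\in C.\tag{1}$$

Put $Z_C(R)=\dim(C\cap\mathbb R^R)$. We say that $C$ is in *general position* if $Z_C(R)=(\dim C+|R|-d)_+$ for all $R$. The following facts are classical [12], [13].

**Lemma 1 (Counting orthants).** *Let $R$ be a uniformly random subset of $[d]$.*

*(a) $\pi(C)=2\,\mathbb P(Z_C(R)\text{ is odd})\le2\,\mathbb P(Z_C(R)\ge1)$.*

*(b) If $C$ is in general position and has dimension $r$, then $\pi(C)=\mathbb P(\mathrm{Bin}(d-1,\frac12)<r)$.*

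*(c) An affine subspace of dimension less than $k$ misses at least a fraction $\Phi_k$ of the open orthants.*

*Proof.* Winder's formula [12] states that the kernels of nonzero linear functionals $\phi_1,\dots,\phi_d$ cut a real vector space into
$$\sum_{R\subseteq[d]}(-1)^{|R|-\operatorname{rank}\{\phi_i:\,i\in R\}}$$
regions. Apply it to the coordinate functionals on $C^\perp$. The regions correspond to the unblocked sign vectors, and the exponent equals $Z_C(R)$. If some $\phi_i$ vanishes on $C^\perp$, then the sum and the number of unblocked vectors are both zero. In either case $1-\pi(C)=\mathbb E(-1)^{Z_C(R)}$, which gives (a).

In general position, (a) reads $\pi(C)=2^{1-d}\sum_{j=1,3,\dots}\binom d{r-j}$, and Pascal's rule gives (b). Part (c) holds because $d$ affine hyperplanes cut $\mathbb R^{k-1}$ into at most $\sum_{j<k}\binom dj$ regions. ∎

For a given matrix $A$, define the Krylov subspaces
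$$\mathcal K_L(y)=\operatorname{span}\{y,A^\top y,\dots,(A^\top)^{L-1}y\}.$$
They form a special family, but they can be made transversal to all coordinate subspaces. The proof borrows the Wronskian argument used for osculating flags in Schubert calculus [14].

**Lemma 2.** *Let $C=\mathcal K_d(y_0)$ have dimension $\kappa\ge1$. There is $y\in C$ such that, for all $L\in[\kappa]$ and $R\subseteq[d]$,*
$$\dim\mathcal K_L(y)=L,\qquad Z_{\mathcal K_L(y)}(R)=(L+Z_C(R)-\kappa)_+.$$

*Proof.* Fix $L$ and $R$. Choose a subspace $W\subseteq C$ of dimension $\kappa-L$ that contains, or is contained in, $C\cap\mathbb R^R$. Both claims follow if $y,\dots,(A^\top)^{L-1}y$ and a basis of $W$ together form a basis of $C$. This is the nonvanishing of a polynomial in $y\in C$. There are finitely many pairs $(L,R)$, so it suffices to show that each such polynomial is nonzero.

If $L=\kappa$, take $y=y_0$. Otherwise identify $C$ with the polynomials of degree less than $\kappa$ through $f\mapsto f(A^\top)y_0$. The Wronskian of a basis of $W$ is a nonzero polynomial, so it is nonzero at some real $z_0$. Hence no nonzero element of $W$ is divisible by $(z-z_0)^{\kappa-L}$. For $y=(z-z_0)^{\kappa-L}$, the space $\mathcal K_L(y)$ is exactly the $L$-dimensional space of multiples of $y$ of degree less than $\kappa$. It is therefore a complement of $W$. ∎

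## III. Problem Formulation

We observe the states of
$$x_{t+1}=A^*x_t+w_t,\qquad w_t=\xi_t\,(s_t\circ\beta_t),\qquad t=0,1,\dots,\tag{2}$$
where $A^*$ is an arbitrary unknown matrix. There is a filtration $(\mathcal F_t)$ such that $x_0$ is $\mathcal F_0$-measurable and $(\xi_t,s_t,\beta_t)$ is $\mathcal F_{t+1}$-measurable.

**Assumption 1 (Attack times).** The variable $\xi_t$ is Bernoulli with known parameter $p\in(0,1)$ and is independent of $\mathcal F_t$. Time $t$ is *clean* if $\xi_t=0$.

**Assumption 2 (Fair signs, free magnitudes).** The vector $s_t$ is uniform on $\{\pm1\}^d$ and independent of $(\mathcal F_t,\xi_t)$. The entries of $\beta_t$ are positive and finite.

An *adversary* is any choice of $x_0$ and $(\beta_t)$ consistent with these assumptions. It may use $A^*$, the past and the current signs. All our lower bounds start the system at rest, with $x_0=0$.

**Remark 1 (Independence of the signs).** The model of [1] only asks that each sign be fair. That alone gives no guarantee: if $d\ge2$, $A^*=0$, $x_0=0$ and every attack is $\pm(1,\dots,1)^\top$, the states stay on a line forever. Independence rules this out. It holds in Example 1 of [1], where the magnitudes also depend on the signs.

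To speak of the recovery time of one particular system, we must exclude estimators that simply guess it. We do so by letting the estimator decide when to stop and requiring it to be reliable whenever it does.

**Definition 2 (Sound rule).** A *rule* consists of a stopping time $\theta$ and an estimate $\hat A$, both computed from the observed states and possibly independent randomness. For $k\in[d]$ and $\delta\in(0,1)$, it is *$(k,\delta)$-sound* if, for every $A^*$ and every adversary,
$$\mathbb P\big(\theta<\infty,\ \dim\ker(\hat A-A^*)<k\big)\le\delta.$$

The case $k=d$ is exact recovery. Estimators with a fixed horizon correspond to constant $\theta$.

**Definition 3 (Exposure rate).** For a matrix $A$, a vector $y\neq0$ and $s\in\{\pm1\}^d$, let
$$\nu(y,s)=\sup\{L\ge0:\ \text{some }w\text{ with }\operatorname{sgn}w=s\text{ has }y^\top A^jw=0\text{ for all }0\le j<L\}.$$
With $s$ uniform and $q^\infty=0$, the *exposure rate* of $A$ is
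$$\eta(A)=\min_{y\ne0}\ \mathbb E\,q^{\nu(y,s)}.$$

Thus $\nu+1$ is the largest relative degree of the system $(A,w,y^\top)$ over input vectors $w$ with signs $s$. An attack with these signs can be kept out of the direction $y$ until $\nu$ clean steps have passed, and such a run has probability $q^\nu$.

By the Cayley–Hamilton theorem, $\nu\in\{0,\dots,d-1,\infty\}$, so the minimum exists. We also have $\nu(y,-s)=\nu(y,s)$ and
$$\nu(y,s)<L\iff\mathcal K_L(y)\text{ blocks }s.\tag{3}$$
By (1), at least two sign vectors have $\nu=0$. Hence
$$\eta(A)\ge2^{1-d}.\tag{4}$$

## IV. Main Results

### A. Conditions for Exact Recovery

We first bound how long the adversary can confine the state to a subspace.

**Lemma 3.** *Let $\sigma$ be a finite stopping time, and let $V$ be an $\mathcal F_\sigma$-measurable subspace of dimension less than $k\le d$. Let $\sigma'=\inf\{t>\sigma:x_t\notin V\}$. For every adversary,*
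$$\mathbb E[\sigma'-\sigma]\le\min\left\{\frac2{p\,\eta(A^*)},\ \frac1{p\,\Phi_k}\right\}.$$

*Proof.* An attack at time $t\ge\sigma$ can give $x_{t+1}\in V$ only if the orthant of $s_t$ meets $V-A^*x_t$. By Lemma 1(c), $\mathbb P(x_{t+1}\notin V\mid\mathcal F_t)\ge p\Phi_k$. This gives the second bound.

For the first, choose an $\mathcal F_\sigma$-measurable nonzero $y\in V^\perp$. For $t\ge\sigma$, put
$$\ell_t=\inf\{j\ge0:y^\top(A^*)^jx_{t+1}\ne0\}.$$
Let $\mathcal D_t$ be the event that $\xi_t=1$, $\ell_t<\infty$, and the times $t+1,\dots,t+\ell_t$ are clean. Then $\mathbb P(\mathcal D_t\mid\mathcal F_{t+1})=\xi_tq^{\ell_t}$.

Condition on $\mathcal F_t$ and consider a pair $\pm s$ with $\nu=\nu(y,s)<\infty$. By (1) and (3), some nonzero $c\in\mathcal K_{\nu+1}(y)$ has $s\circ c\ge0$. If $c^\top A^*x_t\ge0$, every attack with signs $s$ gives $c^\top x_{t+1}>0$. Otherwise every attack with signs $-s$ gives $c^\top x_{t+1}<0$. So one member of the pair forces $\ell_t\le\nu$, whatever the magnitudes. It follows that
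$$\mathbb P(\mathcal D_t\mid\mathcal F_t)\ge p\,\eta(A^*)/2.$$

On $\mathcal D_t$ we have $\sigma'\le t+1+\ell_t$, so no attack occurs strictly between $t$ and $\sigma'$. Hence $\mathcal D_t$ holds for at most one $t\in[\sigma,\sigma')$. Since $\{\sigma\le t<\sigma'\}\in\mathcal F_t$,
$$1\ge\sum_t\mathbb P(\sigma\le t<\sigma',\ \mathcal D_t)\ge\frac{p\,\eta(A^*)}2\,\mathbb E[\sigma'-\sigma].\qquad∎$$

Next we show that polynomially many such exits suffice. Define
$$h=\frac2q\Big(d\log(Nd+1)+\log\frac2\delta\Big),$$
where $N$ is the least positive integer for which $N>24h/q$. Then
$$N=O\big(q^{-2}[\,d\log(2d/q)+\log(1/\delta)\,]\big).$$

The rule $\mathcal R_k$ has three steps. Indexing candidates by a few sample times follows the expert construction of [15], and the pairwise comparison is in the spirit of [16].

1. **Selection.** Keep a list of vectors, initially empty. Whenever $x_t$ is outside the span of the list, append it and retain the pair $(x_t,x_{t+1})$. When the list has $k$ vectors, a *round* ends and the list is emptied. Stop after $N$ rounds, with retained pairs $(X_m,Y_m)$ for $m\in[n]$, where $n=Nk$.

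2. **Candidates.** For $J\subseteq[n]$ with $|J|\le d$, put $B_J=Y_JX_J^\dagger$. Here $X_J$ and $Y_J$ have the columns indexed by $J$, the dagger is the pseudoinverse, and $B_\emptyset=0$. Call $m$ *open* for $J$ if $X_m\notin\operatorname{span}\{X_j:j\in J,\ j<m\}$. Call $J$ *admissible* if $X_J$ has independent columns and at most $h$ indices are open for $J$.

3. **Voting.** For vectors $a\neq b$ that first differ in coordinate $i$, put $v(a,b;Y)=\operatorname{sgn}(|Y^i-b^i|-|Y^i-a^i|)$. Put $v(a,a;Y)=0$. Define the antisymmetric score
$$\Gamma(B,B')=\sum_{m=1}^nv(BX_m,B'X_m;Y_m).$$
Output a $B_J$ that maximizes $\min_{J'}\Gamma(B_J,B_{J'})$, where $J$ and $J'$ range over admissible sets. If there are none, output $0$.

**Lemma 4.** *The rule $\mathcal R_k$ is $(k,\delta)$-sound. For every $A^*$ and every adversary,*
$$\mathbb E\theta\le1+Nk\,\min\left\{\frac2{p\,\eta(A^*)},\ \frac1{p\,\Phi_k}\right\}.$$

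*Proof.* The retention times $t_1<\dots<t_n$ are stopping times, and $\theta=t_n+1$. Applying Lemma 3 successively shows that they are finite and gives the bound on $\mathbb E\theta$. Put $\mathcal G_m=\mathcal F_{t_m}$. Then $X_m$ and all earlier pairs are $\mathcal G_m$-measurable, while $(\xi_{t_m},s_{t_m})$ has its usual law and is independent of $\mathcal G_m$.

*A good candidate exists.* Build $J^*$ by scanning $m=1,\dots,n$ and adding each clean index that is open for the current set. Then $X_{J^*}$ has independent columns, and $B_{J^*}X_m=A^*X_m$ unless $m$ is open for $J^*$.

Whether $m$ is open is $\mathcal G_m$-measurable. Hence the product of $2^{-\mathbf 1\{m\text{ clean}\}}/(1-q/2)$ over the open indices has mean one. At most $d$ open indices are clean, so Markov's inequality gives
$$\mathbb P(J^*\text{ is not admissible})\le2^de^{-qh/2}\le\delta/2.$$

*The true matrix wins the votes.* Fix a deterministic $J$ with $|J|\le d$. The prediction $P_m=B_{J\cap[m-1]}X_m$ is $\mathcal G_m$-measurable. Put
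$$v_m=v(A^*X_m,P_m;Y_m),\qquad \iota_m=\mathbf 1\{P_m\ne A^*X_m\}.$$
Suppose $\iota_m=1$. Then $v_m=1$ if the step is clean, and also if the attack points away from $P_m$ in the compared coordinate. Together these have conditional probability $q+p/2$, so $\mathbb E[v_m\mid\mathcal G_m]\ge q$. Since $|v_m|\le\iota_m$, Hoeffding's lemma gives
$$\mathbb E\big[e^{-qv_m+q^2\iota_m/2}\mid\mathcal G_m\big]\le1.$$
By Markov's inequality and a union bound,
$$\sum_mv_m\ge\frac q2\sum_m\iota_m-h\quad\text{for all }J,\tag{5}$$
except with probability $(n+1)^de^{-qh}\le\delta/2$.

*The output makes few errors.* Assume that (5) holds and that $J^*$ is admissible. Put $\Delta_J=|\{m:B_JX_m\ne A^*X_m\}|$. For admissible $J$, we have $P_m=B_JX_m$ at all but $h$ indices. Likewise $A^*X_m=B_{J^*}X_m$ at all but $h$ indices. Making both replacements in (5) changes its left side by at most $4h$ and its right side by at most $h$. Thus
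$$\Gamma(B_{J^*},B_J)\ge\frac q2\Delta_J-6h\quad\text{for all admissible }J.\tag{6}$$

In particular, the max–min value in the voting step is at least $-6h$. The output $B_{\hat J}$ therefore satisfies $\Gamma(B_{J^*},B_{\hat J})\le6h$, and (6) gives $\Delta_{\hat J}\le24h/q<N$. So some round contains no error. Its $k$ independent vectors lie in $\ker(B_{\hat J}-A^*)$. ∎

The next lemma is the source of all our lower bounds.

**Lemma 5.** *Let $\Pi$ be the orthogonal projector onto a subspace $C$ with $\dim C>d-k$, and let $\epsilon>0$. Give each system $A+U\Pi$ with $\|U\|_2\le\epsilon$ an adversary, all driven by the same $(\xi_t,s_t)$. Suppose that on an event $\mathcal E$ they all produce the same $x_0,\dots,x_T$. Then, for $A^*=A$ and the adversary at $U=0$, every $(k,\delta)$-sound rule satisfies*
$$\mathbb P(\theta\le T)\le\delta+\mathbb P(\mathcal E^c).$$

*Proof.* Run the rule on all the systems with the same internal randomness. On $\mathcal E\cap\{\theta\le T\}$ it returns the same $\hat A$ for all of them. For each $U$, soundness gives
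$$\mathbb P\big(\mathcal E,\ \theta\le T,\ \dim\ker(\hat A-A-U\Pi)<k\big)\le\delta.$$
For fixed $\hat A$ and almost every $U$, the matrix $\hat A-A-U\Pi$ is injective on $C$, so its kernel has dimension less than $k$. Averaging over $U$ gives $\mathbb P(\mathcal E,\ \theta\le T)\le\delta$. ∎

The proof uses soundness only in an arbitrarily small neighborhood of $A$.

### B. The Recovery Time of a Given System

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every $A^*$ and every adversary, the rule $\mathcal R_d$ outputs $A^*$ with probability at least $1-\delta$, and*
$$\mathbb E\theta\le1+\frac{2dN}{p\,\eta(A^*)}=\tilde O\left(\frac{d^2}{p(1-p)^2\,\eta(A^*)}\right).$$

*(b) For every $A^*$ there is an adversary against which every $(d,\delta)$-sound rule satisfies*
$$\mathbb P(\theta\le T)\le\delta+p(1-p)\,\eta(A^*)\,T\quad\text{for all }T.$$
*In particular, $\mathbb E\theta\ge1/\big(8p(1-p)\eta(A^*)\big)$ when $\delta\le\frac14$.*

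*Proof.* Part (a) is Lemma 4 with $k=d$.

For (b), write $A=A^*$, take a unit vector $y$ attaining $\eta(A)$, and put $\Pi=yy^\top$. For each $s$, choose $g(s)$ with
$$\operatorname{sgn}g(s)=s,\qquad\min_i|g^i(s)|=1,\qquad y^\top A^jg(s)=0\ \text{ for all }j<\nu(y,s).$$
Fix $\epsilon>0$, and put $\gamma=\max_s\|g(s)\|_2$ and $\varrho=2\gamma(1+\|A\|_2+\epsilon)$.

For the system $B=A+U\Pi$ with $\|U\|_2\le\epsilon$, the adversary starts at $x_0=0$. At an attack time it overwrites the state:
$$w_t=\varrho^{t+1}g(s_t)-Bx_t,\qquad\text{so that}\qquad x_{t+1}=\varrho^{t+1}g(s_t).$$
By induction $\|x_t\|_2\le\gamma\varrho^t$, and so $\|Bx_t\|_2\le\varrho^{t+1}/2$. Hence $\operatorname{sgn}w_t=s_t$, as required.

Let $\mathcal E$ be the event that no attack time $t<T$ with $\nu(y,s_t)<\infty$ is immediately followed by $\nu(y,s_t)+1$ clean times. A union bound gives $\mathbb P(\mathcal E^c)\le Tpq\,\eta(A)$.

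Consider the trajectory of $A$ on $\mathcal E$, and let $t<T$ be clean. If no attack has occurred yet, then $x_t=0$. Otherwise let $t'$ be the last attack time. Then $x_t$ is a multiple of $A^jg(s_{t'})$ with $j=t-t'-1<\nu(y,s_{t'})$. In both cases $y^\top x_t=0$, so $Bx_t=Ax_t$. At attack times the next state does not depend on $B$. All the trajectories therefore agree through time $T$, and Lemma 5 applies.

The last claim follows by taking $T=\lfloor1/(4pq\,\eta(A))\rfloor$. ∎

**Remark 2 (Bounded attacks).** For a given $T$, we may scale the construction so that $\|w_t\|_2\le1$ for $t<T$, and use magnitudes $d^{-1/2}$ afterwards. All magnitudes then exceed some $\beta_0>0$. For any unit vector $u$ and any $x$, at least one sign vector forces $|u^\top(x+w_t)|\ge\beta_0$. So the non-degeneracy assumption of [1] holds with $\lambda^2=2^{-d}\beta_0^2$. If $\|A^*\|_2<1$, the attack then satisfies every assumption of [1], with a very large $\tau$.

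**Remark 3 (Role of coordination).** Suppose that the coordinates of an attack are independent given $\mathcal F_t$, as in Example 1 of [1]. Take $y$ with $y^i\neq0$ and condition on all coordinates but the $i$th. The attack gives $y^\top x_{t+1}=0$ for only one value of $w_t^i$, which has probability at most $\frac12$. The bound in Lemma 3 becomes $2/p$, and $\mathcal R_d$ stops after $\tilde O(d^2/(pq^2))$ expected steps. The long recovery times below therefore come from coordinating the magnitudes across coordinates.

### C. The Easiest and the Hardest Systems

The adversary has two ways to hide a direction. A large eigenspace contains a left eigenvector with many nonzero entries, which most attacks can avoid forever. A minimal polynomial of high degree allows an attack to be delayed for many steps. The next lemma combines the two. Its sampling step is in the style of Karger's argument for matroids with many disjoint bases [17].

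Let $f_1,f_2,\dots$ be the nonconstant invariant factors of $A$, ordered so that $f_{i+1}$ divides $f_i$. Their degrees $\kappa_1\ge\kappa_2\ge\cdots$ sum to $d$.

**Lemma 6.** *For every invariant factor $f_i$,*
$$\eta(A)\le\kappa_i\,2^{1-i}\,(q+p2^{-i})^{\kappa_i-1}.$$

*Proof.* Write $\kappa=\kappa_i$ and $M=A^\top$. In the rational canonical decomposition of $M$, let $u_j$ generate the summand with minimal polynomial $f_j$. For $j\in[i]$, put
$$y_j=(f_j/f_i)(M)u_j,\qquad Q_j=[\,y_j,\ My_j,\ \dots,\ M^{\kappa-1}y_j\,].$$
The matrix $[Q_1,\dots,Q_i]$ has independent columns. Expand one of its nonzero maximal minors along the $i$ column blocks. Some term of this Laplace expansion is nonzero. So there are disjoint sets $I_1,\dots,I_i\subseteq[d]$ of size $\kappa$ such that the rows $I_j$ of $Q_j$ form an invertible matrix.

For each $j$, the minor of $\sum_l\alpha_lQ_l$ on the rows $I_j$ is thus a nonzero polynomial in $\alpha$. Choose $\alpha$ at which none of these polynomials vanishes, and put $y_0=\sum_l\alpha_ly_l$. Since $f_i(M)y_0=0$, the space $C=\mathcal K_d(y_0)$ is the column space of $\sum_l\alpha_lQ_l$. It has dimension $\kappa$, and restriction to each $I_j$ is injective on it.

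Let $R$ be a uniformly random subset of $[d]$, and put $Z=Z_C(R)$. Define
$$W_0=C,\qquad W_j=\{c\in W_{j-1}:c^l=0\text{ for all }l\in I_j\setminus R\}.$$
Then $Z\le\dim W_i$. Condition on $R\cap(I_1\cup\dots\cup I_{j-1})$, and let $z=\dim W_{j-1}$. Some $z$ coordinates in $I_j$ are linearly independent on $W_{j-1}$, and $\dim W_j$ is at most the number of them that lie in $R$. That number is $\mathrm{Bin}(z,\frac12)$. By induction, $Z$ is stochastically dominated by $\mathrm{Bin}(\kappa,2^{-i})$. Hence
$$q^\kappa\,\mathbb Eq^{-Z}\le(q+p2^{-i})^\kappa.\tag{7}$$

Take $y\in C$ from Lemma 2. Put $\tilde\nu=\kappa-Z$ if $Z\ge1$, and $\tilde\nu=\infty$ if $Z=0$. For every $L\ge1$, we have $Z_{\mathcal K_L(y)}(R)\ge1$ exactly when $\tilde\nu<L$. (For $L>\kappa$, use $\mathcal K_L(y)=C$.) By (3) and Lemma 1(a),
$$\mathbb P(\nu(y,s)<L)\le2\,\mathbb P(\tilde\nu<L).$$
Since $q^\nu=\sum_{L>\nu}pq^{L-1}$, this gives $\mathbb Eq^{\nu}\le2\,\mathbb Eq^{\tilde\nu}$. Finally, $q^{-Z}\mathbf 1\{Z\ge1\}\le(q^{-Z}-1)/p$, so (7) yields
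$$\eta(A)\le\frac2p\big[(q+p2^{-i})^\kappa-q^\kappa\big].$$
The mean value theorem finishes the proof. ∎

For typical matrices the adversary can use an invariant subspace directly.

**Lemma 7.** *For almost every $A$ and every $r\in[d]$, the matrix $A^\top$ has an invariant subspace in general position of dimension $r$ or $r+1$.*

*Proof.* For every $A$, the real Schur form gives an $A^\top$-invariant subspace $C$ of one of these dimensions. If $Q$ is a uniformly random orthogonal matrix, then $QC$ is almost surely in general position, and it is invariant under $(QAQ^\top)^\top$. So $QAQ^\top$ almost surely has the stated property. The property is semialgebraic, hence measurable, and $A\mapsto QAQ^\top$ preserves Lebesgue measure. Fubini's theorem completes the proof. ∎

**Theorem 2.** *Fix $p\in(0,1)$, and put $H=\sqrt{2d\log2\,\log\frac1{1-p}}$.*

*(a) Every $A$ has $1/\eta(A)\le2^{d-1}$, and almost every $A$ has $1/\eta(A)\ge2^{d-1}/d$.*

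*(b) If the minimal polynomial of $A$ has degree $d$, in particular if its eigenvalues are distinct, then*
$$1/\eta(A)\ge(1-p/2)^{-(d-1)}.$$
*Equality holds for diagonal matrices with distinct entries.*

*(c) As $d\to\infty$,*
$$e^{H-O(\log d)}\le\min_{A\in\mathbb R^{d\times d}}\frac1{\eta(A)}\le e^H,$$
*where the implied constant depends only on $p$.*

*Proof.* (a) The first claim is (4). For the second, take $C$ from Lemma 7 with $r=1$, and a nonzero $y\in C$. Then $\nu(y,s)=\infty$ unless $C$ blocks $s$. Lemma 1(b) gives $\eta(A)\le\pi(C)\le d\,2^{1-d}$.

(b) Here $\mathcal K_d(y_0)=\mathbb R^d$ for some $y_0$. Lemma 2 gives $y$ such that $\mathcal K_L(y)$ has dimension $L$ and is in general position for every $L\in[d]$. By (3) and Lemma 1(b), $\nu(y,s)$ has law $\mathrm{Bin}(d-1,\frac12)$. Hence $\mathbb Eq^\nu=(1-p/2)^{d-1}$.

Now let $A$ be diagonal with distinct entries, and let $y$ be any vector with $m\ge1$ nonzero entries. The other coordinates do not affect $\nu$. On the support of $y$, Vandermonde determinants show that $\mathcal K_L(y)$ has dimension $L$ and is in general position for $L\le m$. So $\mathbb Eq^\nu=(1-p/2)^{m-1}$, which is smallest at $m=d$.

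(c) Put $a=\log2$ and $b=\log(1/q)$, so that $H^2=2abd$.

*Lower bound.* If $(1-p/2)^{\kappa_1-1}\le e^{-H}$, then Lemma 6 with $i=1$ gives $\eta(A)\le de^{-H}$. Otherwise $\kappa_1=O(\sqrt d)$. With $i_0=\lceil\log_2d\rceil$, we then have
$$\sum_{i>i_0}\kappa_i\ge d-O(\sqrt d\log d),$$
which is positive for large $d$. Let $H'$ be the maximum of $ai+b\kappa_i$ over the invariant factors with $i>i_0$. Then
$$\sum_{i>i_0}\kappa_i\le\sum_{i\ge1}\frac{(H'-ai)_+}b\le\frac{H'^2}{2ab},$$
so $H'\ge H-O(\log d)$. At the maximizing index, $\kappa_i2^{-i}\le1$, and Lemma 6 gives
$$\eta(A)\le\frac{2d}q\,2^{-i}q^{\kappa_i}\Big(1+\frac pq2^{-i}\Big)^{\kappa_i}\le\frac{2d}q\,e^{p/q}\,e^{-H'}.$$

*Upper bound.* For $0\le j\le H/b$, choose integers $m_j$ with
$$0\le m_j\le1+\Big\lfloor\frac{H-bj}a\Big\rfloor,\qquad\sum_jm_j=d.$$
This is possible because the upper limits sum to at least $\sum_{j\ge0}(H-bj)_+/a\ge H^2/(2ab)=d$. Let $A$ be diagonal, with distinct eigenvalues $\mu_j$ of multiplicities $m_j$.

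Given $y\ne0$, let $j$ be the last block on which $y$ is nonzero. The vector $\prod_{l<j}(A-\mu_lI)\,y$ is nonzero, lies in $\mathcal K_{j+1}(y)$, and is supported in block $j$. By (1) and (3), $\mathbb P(\nu(y,s)\le j)\ge2^{1-m_j}$. Therefore $\mathbb Eq^\nu\ge q^j2^{1-m_j}\ge e^{-H}$. ∎

**Remark 4.** By Theorems 1 and 2, no sequence of systems has a recovery time polynomial in $d$. With Remark 2, this shows that no estimator admits a polynomial bound free of $\tau$ under the assumptions of [1], even near one chosen matrix in each dimension. The spread between systems is large. For $d=100$ and $p=0.7$, the value of $1/\eta$ exceeds $6\times10^{27}$ for almost every matrix. It is about $3\times10^{18}$ for distinct diagonal entries, and below $5\times10^5$ for the matrix built in part (c).

### D. Exact Recovery on Half of the State Space

Theorem 1(b) hides a single direction. For a typical system the adversary can hide almost half of all directions, using a much simpler attack, and it cannot hide more.

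**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $k\in[d]$.*

*(a) For every $A^*$ and every adversary, the $(k,\delta)$-sound rule $\mathcal R_k$ satisfies $\mathbb E\theta\le1+Nk/(p\,\Phi_k)$.*

*(b) For almost every $A^*$ there is an adversary with bounded i.i.d. disturbances against which every $(k,\delta)$-sound rule satisfies*
$$\mathbb P(\theta\le T)\le\delta+p\,\Phi_{k-2}\,T\quad\text{for all }T.$$

*Proof.* Part (a) is Lemma 4.

For (b), take $C$ from Lemma 7 with $r=d-k+1$, and let $\Pi$ be its orthogonal projector. The space $C^\perp$ is $A^*$-invariant. Since $\dim C\le d-k+2$, Lemma 1(b) gives
$$\pi(C)\le\mathbb P\big(\mathrm{Bin}(d-1,\tfrac12)\ge k-2\big)\le\Phi_{k-2}.$$
For each unblocked $s$, fix $g(s)\in C^\perp$ with signs $s$. For blocked $s$, put $g(s)=s$. Use $x_0=0$ and $w_t=\xi_tg(s_t)$ for all the systems $A^*+U\Pi$.

Let $\mathcal E$ be the event that no attack before time $T$ has blocked signs. On $\mathcal E$ the state stays in $C^\perp$, where all these systems agree. Since $\mathbb P(\mathcal E^c)\le pT\pi(C)$, Lemma 5 gives the claim. ∎

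**Remark 5.** We have $\Phi_{k-2}\le(d+1)^2\Phi_k$. So for almost every system, recovery on $k$ dimensions takes $1/\Phi_k$ steps up to a polynomial factor. For $k=\lceil d/2\rceil$ we have $\Phi_k\ge\frac12$, and $\tilde O(d^2/(pq^2))$ expected steps suffice for every system. For $k\ge(\frac12+\epsilon)d+2$, Hoeffding's inequality gives $\Phi_{k-2}\le e^{-2\epsilon^2d}$.

## V. Examples

Both examples are analytic. The first shows that, for typical systems, the adversary needs very little freedom.

**Example 1 (Nearly constant magnitudes).** Let $0<\epsilon<1$ and restrict all magnitudes to $[1-\epsilon,1+\epsilon]$. Suppose that $(A^*)^\top$ has an invariant subspace $C$ of dimension one or two with
$$\|c\|_1\ge\tfrac12\sqrt d\,\|c\|_2\quad\text{for all }c\in C.\tag{8}$$
A matrix with i.i.d. standard Gaussian entries, scaled to any operator norm, has this property with probability tending to one. Indeed, its law is invariant under orthogonal conjugation, so $C$ can be taken uniformly distributed given its dimension. The law of large numbers then gives $\|c\|_1/(\sqrt d\|c\|_2)\to\sqrt{2/\pi}$ in probability, uniformly over nonzero $c\in C$.

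Let $\Pi$ be the orthogonal projector onto $C$. If $\|\Pi s\|_2\le\epsilon\sqrt d/2$, then (8) gives $|c^\top s|\le\epsilon\|c\|_1$ on $C$. By the Hahn–Banach theorem, there is a vector $e$ with $\|e\|_\infty\le\epsilon$ and $s-e\in C^\perp$. The adversary plays $s-e$ in this case and $s$ otherwise.

Hoeffding's inequality, applied along an orthonormal basis of $C$, bounds the probability of the second case by $4\exp(-\epsilon^2d/16)$. As in Theorem 3(b), every $(d,\delta)$-sound rule satisfies
$$\mathbb P(\theta\le T)\le\delta+4pT\exp(-\epsilon^2d/16).$$
At $\epsilon=0$ the recovery time is polynomial by Remark 3. Any fixed $\epsilon>0$ makes it exponential.

**Example 2 (The $l_1$-norm estimator).** The rule in Theorem 1(a) cannot be replaced by minimizing $\sum_{t<T}\|x_{t+1}-Ax_t\|_1$. At each attack time $t$, let the adversary choose magnitudes so large that
$$|x_{t+1}^1|>\sum_{j\le t}|x_j^1|.$$
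Suppose that time $t+1$ is also attacked. Add $\epsilon\,s_{t+1}^1\operatorname{sgn}(x_{t+1}^1)$ to the $(1,1)$ entry of $A^*$, with $\epsilon>0$ small. The loss at time $t+1$ falls by $\epsilon|x_{t+1}^1|$, while the earlier losses rise by at most $\epsilon\sum_{j\le t}|x_j^1|$ in total. So $A^*$ is not a minimizer at $T=t+2$. This is the familiar effect of a leverage point. For every $A^*$ and every $p\in(0,1)$, it occurs with probability at least $p^2$ at each horizon $T\ge2$, and almost surely infinitely often.

## VI. Conclusion

Independent fair signs suffice to identify every linear system at every attack probability below one. Their cost is governed by the exposure rate. Half of the state space is learned in polynomially many steps, while the whole takes between $\exp(\Theta(\sqrt d))$ and about $2^d$ steps, depending on the system. The fast recovery in [1] therefore rests on its excitation assumption, which the signs cannot replace.

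Three points remain open. Our upper and lower bounds for exact recovery differ by a factor $\tilde O(d^2)$ for fixed $p$ and $\delta$. The rule $\mathcal R_k$ enumerates subsets and is not computationally efficient. Finally, the lower bound that covers every matrix uses a very wide range of magnitudes, and we do not know whether the fixed range of Example 1 suffices for all systems.
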